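# Sparse Subgradients Let Parallelization Accelerate Convex Optimization: Nearly Tight Adaptivity Bounds over the Box

Claude

*Autonomous unpublished manuscript*

## Abstract

The functions with which Balkanski and Singer rule out parallel speedups for convex minimization over a box have sparse subgradients: each affine piece involves a single block of coordinates. We ask how the number of adaptive rounds depends on this sparsity.

For bounded convex functions on $[0,1]^n$ whose affine pieces involve at most $k$ coordinates each, we show that $O(k\log (n/\varepsilon)/\varepsilon)$ rounds of polynomially many value queries give accuracy $\varepsilon$. The pieces are unknown, may overlap, and may be infinite in number. We also show that $\Omega(k/(\varepsilon\log n))$ rounds are necessary when $k\ge3$ and $n\gtrsim k^3/\varepsilon^2$. Earlier upper bounds for this class are polynomial in $n$, and the block construction gives a lower bound of about $\sqrt k$. We prove that at constant accuracy $\sqrt k$ is the correct order for functions with polynomially many pieces.

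The algorithm is based on Håstad's switching lemma and the lower bound on the Gumbel-max identity.

## 1 Introduction

This paper is about a structural property that determines how well convex minimization parallelizes. We measure parallel time by *adaptivity*, the number of rounds needed when each round may contain polynomially many oracle queries.

Balkanski and Singer [BS18], with a construction close to that of Nemirovski [Nem94], showed that for about $n^{1/3}$ rounds no parallel algorithm improves on the subgradient method. To defeat $r$ rounds, they cut the coordinates of a box into $r+1$ blocks of size $k=n/(r+1)$ and take the maximum of $r+1$ affine functions, one on each block. Let $G$ be the Euclidean Lipschitz constant and $D$ the diameter of the box. Written in terms of $k$, their lower bound on the error is
$$GD\sqrt{\frac kn}\left(\frac12-\frac{(r+1/2)\log n}{\sqrt k}\right).\tag{1}$$

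The factor $GD\sqrt{k/n}$ is the most that a function with $k$-sparse subgradients can vary over the box. So (1) says that constant relative accuracy takes about $\sqrt k$ rounds. In this reading the dimension hardly matters, and the hardness comes from the number of coordinates in a subgradient. Yet the known algorithms need $n^{\Omega(1)}$ rounds on the class of functions with $k$-sparse subgradients, even for $k=3$.

> *Is the adaptivity of convex minimization governed by the sparsity of the subgradients, and if so, is it $\sqrt k$?*

### 1.1 Main results

Sparsity does govern adaptivity, but the dependence is linear.

Let $\mathcal W=[0,1]^n$. Call $f:\mathcal W\to\mathbb R$ **$k$-sparse** if it is the pointwise supremum of a family of affine functions, its *pieces*, each depending on at most $k$ coordinates. Every continuous convex function that has a subgradient with at most $k$ nonzero entries at each interior point is $k$-sparse. Examples are $\|Ax-b\|_\infty$ for a matrix with $k$-sparse rows, and the average of the $k$ largest coordinates.

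Call a $k$-sparse function **normalized** if every slope $a$ satisfies $\|a\|_2\le1/\sqrt k$. Then $\|a\|_1\le1$, so $f$ is $1$-Lipschitz in $\ell_\infty$ and varies by at most $1$ on $\mathcal W$. This is the setting of [BS18] with errors measured in units of $GD\sqrt{k/n}$.

**Theorem 1.** *For all $n,k,r\ge1$ there is an $r$-adaptive algorithm that makes $\mathrm{poly}(n,r)$ value queries in $\mathcal W$ and, for every $k$-sparse $f:\mathcal W\to[0,1]$, returns $\hat x\in\mathcal W$ such that, with probability at least $1-1/n$,*
$$f(\hat x)-\min_{\mathcal W}f\le\frac{122\,k\ln(2nr)}{r}.$$

The polynomial does not depend on $k$. The rate is optimal up to logarithmic factors, even for normalized functions and for any local oracle.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge n\ge k\ge3$ and $r\ge1$ satisfy $n\ge C\,kr\ln N\,(k+r\ln N)$. For every randomized $r$-adaptive algorithm that makes at most $N$ queries in $\mathcal W$ to a local oracle, there is a normalized $k$-sparse $f$ such that, with probability at least $1-1/N$, the output $\hat x\in\mathcal W$ satisfies*
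$$f(\hat x)-\min_{\mathcal W}f\ge c\,\min\Big\{1,\ \frac{k}{r\ln N}\Big\}.$$

Take $N=\mathrm{poly}(n)$ and $k\ge3$. Let $\varepsilon$ be below a small constant and let $n$ be at least a large constant times $k^3/\varepsilon^2$. The two theorems then place the adaptivity of $\varepsilon$-minimization between
$$\Omega\Big(\frac{k}{\varepsilon\log n}\Big)\qquad\text{and}\qquad O\Big(\frac{k\log n}{\varepsilon}\Big).$$

The functions in Theorem 2 have exponentially many pieces in $k$. Our last result shows that polynomially many cannot suffice.

**Theorem 3.** *For all $n,k,r\ge1$ and $m\ge2$ there is an $r$-adaptive algorithm that makes $\mathrm{poly}(n,r)$ value queries in $\mathcal W$ and, for every normalized $k$-sparse $f$ with at most $m$ pieces, returns $\hat x\in\mathcal W$ such that*
$$\mathbb E f(\hat x)-\min_{\mathcal W}f\le\frac{18\,\big(k\ln m\,\ln(2nr)\big)^{1/4}}{\sqrt r}.$$

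For $m=\mathrm{poly}(n)$, constant accuracy therefore takes $O(\sqrt k\log n)$ rounds, which matches (1) up to logarithms. Forcing $\Omega(k/\log n)$ rounds at constant accuracy requires $\exp(\Omega(k/\log^3n))$ pieces.

**Some remarks.**

- Theorem 1 applies to a normalized $f$ through $(f-f(0)+1)/2$. No round is lost, since $f(0)$ can be queried in the first one.
- When $k$ and $1/\varepsilon$ are polylogarithmic, the speedup is exponential. The classical resisting oracle [NY83] on $n/k$ disjoint blocks forces $\Omega(n/k)$ steps on a deterministic method that sees one piece per step.
- All bounds are information theoretic. We make no claim about the computation between rounds.
- A factor $\log^2n$ remains between the bounds, and we do not determine the adaptivity when $n\ll k^3/\varepsilon^2$.

### 1.2 Technical overview

**The algorithm.** Smooth $f$ by adding independent noise of scale $\sigma$ to each coordinate. One round of importance sampling determines the smoothed function on a Euclidean ball of radius about $\sigma$. Since the box has diameter $\sqrt n$, this leads to bounds that are polynomial in $n$.

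We show that for $k$-sparse functions one round determines the smoothed function on an $\ell_\infty$ *box* of radius $\sigma/(30k)$. Importance sampling cannot do this, because for $n\gg k^2$ the noise distributions at the center and at a corner are almost mutually singular.

Instead we draw two noise values for every coordinate and let a bit choose between them. The event that $f$ exceeds a threshold is a DNF of width $k$ in these bits. A small translation can be simulated exactly by biasing a random $1/(10k)$ fraction of the bits. By the switching lemma, the DNF restricted to those bits is a shallow decision tree, and such a tree can be learned exactly in one round.

**The lower bound.** A maximum of blocks hides block $i+1$ behind block $i$ as long as their offsets differ by more than the random fluctuation of a block at a query. An average of $k$ random terms fluctuates by $1/\sqrt k$, which explains (1).

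Our block is a maximum over all subsets of size about $k$ of a hidden set of about $k^2$ coordinates, with an independent Gumbel offset for each subset. At any fixed point it is distributed as a soft maximum over the whole hidden set, plus noise of order $1/k$. It thus concentrates like a function of $k^2$ coordinates, although each piece sees only $k$. A budget constraint, also written with sparse pieces, supplies the factor $1/\varepsilon$.

### 1.3 Related work

Lower bounds for parallel convex optimization begin with [Nem94]. They were extended to randomized algorithms and other geometries in [BS18, WWMS18, DG19]. Bubeck et al. [BJL+19] added a "wall" to the construction and showed that the subgradient method stays optimal on the Euclidean ball for about $\sqrt n$ rounds. From these works we take the decreasing offsets, the oracle that reveals one block per round, and the idea of a wall.

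Parallel algorithms based on randomized smoothing are due to [DBW12], and one-round models on Euclidean balls to [BJL+19, CJJ+23]. The best earlier bound we know for $\ell_\infty$-Lipschitz functions on the box is $\tilde O(n^{1/3}\varepsilon^{-2/3})$ rounds, by Chakrabarty, Graur, Jiang and Sidford [CGJS23]. Theorem 1 improves on it, up to logarithms, whenever $k\ll(\varepsilon n)^{1/3}$. At constant accuracy, Theorem 2 gives the lower bound $\tilde\Omega(n^{1/3})$ with sparsity $n^{1/3}$, where [BS18] use sparsity $n^{2/3}$. By Theorem 1, no smaller exponent is possible.

Diakonikolas and Guzmán [DG24] showed that functions with polynomially many pieces parallelize better when queries may leave the domain. Their bound is Euclidean and remains polynomial in $n$ in our setting. Sparsity also drives parallel methods for sums [RRWN11, RT16], where the algorithm has access to the summands or the function is smooth. Sparse *minimizers* are studied in [GJS23].

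Several tools come from other areas. Learning through the switching lemma goes back to [LMN93, Man95]. Writing a biased product measure as an average of random restrictions is a standard device, used for instance in [CHHL19]. The Gumbel-max identity is classical; see [HJ12] for its use with partition functions. The trace bound in Section 5 adapts an argument from online learning [ALST14].

### 1.4 Adaptivity

**Definition.** An algorithm is **$r$-adaptive** if it submits its queries in $r$ batches, and each batch depends only on its random coins and on the answers to earlier batches.

All queries and the output lie in $\mathcal W$. An oracle is *local* if its answer at $x$ is the same for any two functions that agree on a neighborhood of $x$. Examples are the value oracle and the oracle that returns the whole subdifferential.

### 1.5 Paper organization

Section 2 gives the algorithm and proves Theorem 1. Section 3 constructs the hard functions, and Section 4 proves Theorem 2. Section 5 treats functions with few pieces.

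## 2 The Algorithm

We first show how to learn a smoothing of $f$ on a box in one round, and then iterate.

Fix a $k$-sparse $f:\mathcal W\to[0,1]$. For $x\in\mathbb R^n$, let $\bar f(x)$ be the value of $f$ after each coordinate of $x$ is clipped to $[0,1]$. A query to $\bar f$ costs one query to $f$. Let $\xi$ have independent coordinates with the Laplace density $\nu(t)=e^{-|t|/\sigma}/(2\sigma)$, and set
$$\bar F_\sigma(y)=\mathbb E\,\bar f(y+\xi).$$
In Sections 2.1–2.3 we fix $y\in\mathbb R^n$ and $\sigma>0$, and put
$$p=\frac1{10k},\qquad \mathcal B=\{u:\|u\|_\infty\le p\sigma/3\}.$$

### 2.1 Translations as biased restrictions

Let $\xi^0,\xi^1$ be independent copies of $\xi$. For $b\in\{0,1\}^n$, write $\xi^b=(\xi^{b_j}_j)_{j\in[n]}$. Put each coordinate into a set $R$ independently with probability $p$, and fix the bits outside $R$ uniformly at random. Let $\omega$ denote all these choices. They define a function of the free bits,
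$$\phi_\omega:\{0,1\}^R\to[0,1],\qquad \phi_\omega(b_R)=\bar f(y+\xi^b).$$

For $|v|\le p\sigma/3$, the ratio
$$w_v(t)=\frac{\nu(t-v)}{\nu(t)}=e^{(|t|-|t-v|)/\sigma}$$
lies in $[e^{-p/3},e^{p/3}]$, an interval of length less than $p$. Hence for $u\in\mathcal B$ the numbers
$$\theta_j(u)=\frac12+\frac{w_{u_j}(\xi_j^1)-w_{u_j}(\xi_j^0)}{2p}$$
lie in $[0,1]$. Write $b_R\sim\theta(u)$ if the free bits are independent with $\Pr[b_j=1]=\theta_j(u)$.

**Lemma 1.** *For every $u\in\mathcal B$,*
$$\bar F_\sigma(y+u)=\mathbb E_\omega\,\mathbb E_{b_R\sim\theta(u)}\,\phi_\omega(b_R).$$

*Proof.* It suffices to show that $\xi^b$ is distributed as $\xi+u$. Its coordinates are independent, so fix $j$ and write $w=w_{u_j}$. Condition on $\xi^0_j,\xi^1_j$ and average over whether $j\in R$. For $i\in\{0,1\}$, the value $\xi_j^i$ is selected with probability $\frac12(1+w(\xi_j^i)-w(\xi_j^{1-i}))$. Since $\int w\nu=1$, the selected value has density
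$$2\nu(t)\int\tfrac12\big(1+w(t)-w(t')\big)\nu(t')\,dt'=\nu(t)w(t)=\nu(t-u_j).\qquad\blacksquare$$

The function $\phi_\omega$ does not depend on $u$, so learning it once serves all translations.

### 2.2 Learning a restriction

We use the following standard form of the switching lemma.

**Lemma 2** (Håstad [Hås86]; see [O'D14, Section 4.4]). *Let $\chi$ be a DNF of width at most $k$. Leave each variable free independently with probability $p$, and fix the others uniformly at random. The probability that the restricted function has decision tree depth at least $d$ is at most $(5pk)^d$.*

**Lemma 3.** *Let $K\ge2$ be an integer. Given $\omega$, one round of $O(K^6\log(2n))$ queries yields a function $\hat\phi_\omega:\{0,1\}^R\to[0,1]$ such that*
$$\mathbb E\max_{b_R}\big|\hat\phi_\omega(b_R)-\phi_\omega(b_R)\big|\le 3/K.$$
*The expectation is over $\omega$ and the queries.*

*Proof.* Fix $\xi^0,\xi^1$. For $i\in[K]$ and $b\in\{0,1\}^n$, let
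$$\chi_i(b)=\mathbf 1\big[\bar f(y+\xi^b)>i/K\big].$$
A supremum exceeds a threshold exactly when one of the pieces does. Clipping acts coordinatewise, so each piece depends on at most $k$ bits. Thus $\chi_i$ is a DNF of width at most $k$. Moreover, $\frac1K\sum_i\chi_i(b)$ is within $1/K$ of $\bar f(y+\xi^b)$ for every $b$.

Let $d=\lceil2\log_2K\rceil$. By Lemma 2, all $K$ restricted functions have depth at most $d$, except with probability $K2^{-d}\le1/K$.

Query $\phi_\omega$ at
$$H=\big\lceil4^d\big(2^d\ln(2n)+2\ln K\big)\big\rceil$$
independent uniform points of $\{0,1\}^R$. The answers give the value of every $\chi_i$ at these points. Let $\hat\chi_i$ be a decision tree of depth at most $d$ that is consistent with those values, or zero if there is none. Put $\hat\phi_\omega=\frac1K\sum_i\hat\chi_i$.

At most $(2n)^{2^d}$ functions have depth at most $d$. If two of them differ at a point, they differ on the subcube determined by the two paths that this point follows, and this subcube has measure at least $4^{-d}$. So when all the restrictions have depth at most $d$, the probability that some $\hat\chi_i$ is wrong is at most
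$$K(2n)^{2^d}e^{-H4^{-d}}\le1/K.$$
The maximum error is therefore at most $1/K$ with probability at least $1-2/K$, and it never exceeds $1$. $\blacksquare$

### 2.3 A model on the whole box

**Lemma 4.** *Let $0<\eta<1$. One round of $\mathrm{poly}(n,1/\eta)$ value queries yields a continuous function $\hat F$ on $\mathcal B$ such that, with probability at least $1-\eta$,*
$$|\hat F(u)-\bar F_\sigma(y+u)|\le\eta\qquad\text{whenever }\|u\|_\infty\le\frac{\sigma}{30k}.$$

*Proof.* Let $K=\lceil6/\eta\rceil$ and define
$$\Phi(u)=\mathbb E_{b_R\sim\theta(u)}\,\hat\phi_\omega(b_R)\in[0,1].$$
This random function is known to the algorithm after the round. By Lemmas 1 and 3, $|\mathbb E\Phi(u)-\bar F_\sigma(y+u)|\le3/K$ for all $u\in\mathcal B$.

On the relevant range, $v\mapsto w_v(t)$ is $(2/\sigma)$-Lipschitz, so $\theta_j$ is $2/(p\sigma)$-Lipschitz in $u_j$. Hence $\Phi$ is $2n/(p\sigma)$-Lipschitz in $\ell_\infty$. Take an $\ell_\infty$-net of $\mathcal B$ with radius $p\sigma/(2nK)$ and at most $(nK)^n$ points.

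Let $\hat F$ be the average of $A=\lceil K^2n\ln(2nK)\rceil$ independent copies of $\Phi$, all obtained in the same round. By Hoeffding's inequality, $|\hat F-\mathbb E\Phi|\le1/K$ on the net, except with probability
$$2(nK)^ne^{-2A/K^2}\le1/K.$$
In that case the Lipschitz bound gives $|\hat F-\mathbb E\Phi|\le3/K$ on all of $\mathcal B$. The total error is at most $6/K\le\eta$. $\blacksquare$

### 2.4 The upper bound

The algorithm minimizes the model over the current box and shrinks the noise slightly in every round.

*Proof of Theorem 1.* Set
$$\eta=\frac1{4nr^2},\qquad \Lambda=\ln\frac n\eta=2\ln(2nr),\qquad \kappa=60k\Lambda,$$
and for $t\ge0$ set
$$\alpha_t=\frac{\kappa}{\kappa+t},\qquad \sigma_t=\frac{\alpha_t}{2\Lambda},\qquad \tau_t=\frac1{\kappa+t},\qquad \mathcal W_t=\Big[\frac{\alpha_t}2,1-\frac{\alpha_t}2\Big]^n.$$
Then $\tau_t=\sigma_t/(30k)$, and $\alpha_t=(1-\tau_t)\alpha_{t-1}$ for $t\ge1$.

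The algorithm starts at the center $y_0$ of $\mathcal W$. In round $t=1,\dots,r$ it does the following.

1. Apply Lemma 4 with $y=y_{t-1}$ and $\sigma=\sigma_t$ to obtain $\hat F$.
2. Let $y_t$ minimize $\hat F(y-y_{t-1})$ over the points $y\in\mathcal W_t$ with $\|y-y_{t-1}\|_\infty\le\tau_t$.

It outputs $y_r$. With probability at least $1-r\eta\ge1-1/n$ all the models are accurate, and we assume that they are.

Let $\zeta$ be Laplace noise of scale $1/(2\Lambda)$, conditioned on $\|\zeta\|_\infty\le1/2$. The conditioning removes probability at most $ne^{-\Lambda}=\eta$. For $y\in\mathcal W_t$, the point $y+\alpha_t\zeta$ always lies in $\mathcal W$. So
$$F_t(y)=\mathbb Ef(y+\alpha_t\zeta)$$
is well defined and satisfies $|F_t(y)-\bar F_{\sigma_t}(y)|\le\eta$. It follows that $y_t$ minimizes $F_t$ over the feasible set of step 2 up to an error of $4\eta$.

Let $x^\star$ be a minimizer of $f$, which exists because $f$ is lower semicontinuous. Put $\Delta_t=F_t(y_t)-f(x^\star)$. The point $y'=(1-\tau_t)y_{t-1}+\tau_tx^\star$ is feasible in step 2, and
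$$y'+\alpha_t\zeta=(1-\tau_t)(y_{t-1}+\alpha_{t-1}\zeta)+\tau_tx^\star.$$
By convexity, $F_t(y')-f(x^\star)\le(1-\tau_t)\Delta_{t-1}$. Hence
$$\Delta_t\le(1-\tau_t)\Delta_{t-1}+4\eta.$$
Since $\Delta_0\le1$, we get $\Delta_r\le\alpha_r+4r\eta$. Finally, $\mathbb E\zeta=0$, so Jensen's inequality gives
$$f(y_r)-f(x^\star)\le\Delta_r\le\frac{\kappa+1}{r}\le\frac{122\,k\ln(2nr)}r.\qquad\blacksquare$$

## 3 The Construction of the Hard Functions

A hard function is the maximum of a public wall and $r+1$ hidden blocks. The parameters are
$$q=\lfloor k/3\rfloor,\qquad T=r+1,\qquad L=4\ln N,\qquad S=\lceil110\,q^2L\rceil,$$
$$M=\Big\lceil8+\frac{24\,TL}{q}\Big\rceil,\qquad \lambda=\frac1M,\qquad \delta=\frac{2\lambda L}{q}.$$

A *cell* is a triple $e=(l,s,j)\in[S]\times[T]\times[M]$. The $M$ cells with given $(l,s)$ form a *string*, and the $T$ strings with given $l$ form a *row*. Each cell carries two coordinates $x_e$ and $z_e$, and we write points as $(x,z)$.

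This uses $2STM=O(kr\ln N\,(k+r\ln N))$ coordinates, which is at most $n$ when $C$ is large enough. The functions ignore any other coordinates.

### 3.1 The wall

With the convention $z_{(l,s,0)}=0$, define the *excess* of a cell by
$$v_{(l,s,j)}=x_{(l,s,j)}+z_{(l,s,j-1)}-z_{(l,s,j)}.$$
The wall is the average of the $q$ largest excesses:
$$V(x,z)=\max_{|E|=q}\ \frac1q\sum_{e\in E}v_e,$$
where $E$ ranges over sets of cells. Although its pieces are sparse, the wall controls dense averages of $x$.

**Lemma 5.** *If $(x,z)\in\mathcal W$ and $V(x,z)\le\lambda$, then the average of $x_e$ over the cells of any $q$ or more strings is at most $2\lambda$.*

*Proof.* The average excess over any $q$ or more cells is at most $V(x,z)\le\lambda$. Along one string the sum telescopes:
$$\sum_jx_{(l,s,j)}=\sum_jv_{(l,s,j)}+z_{(l,s,M)}\le\sum_jv_{(l,s,j)}+1.$$
So the average of $x_e$ exceeds the average excess by at most $1/M=\lambda$. $\blacksquare$

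### 3.2 The blocks

Draw the following independently:

- a uniform permutation $\pi_l$ of $[T]$ for each row $l$;
- a uniform position $j_{i,l}\in[M]$ for each $i\in[T]$ and each row $l$;
- a standard Gumbel variable $\Gamma_{i,J}$, with distribution function $\exp(-e^{-t})$, for each $i\in[T]$ and each $q$-element set $J\subseteq[S]$.

*Block $i$* consists of the cells $e(i,l)=(l,\pi_l(i),j_{i,l})$ for $l\in[S]$, together with the variables $\Gamma_{i,J}$. We call these cells *hidden*. Every string contains exactly one hidden cell. Define
$$h_i(x)=\max_{J\subseteq[S],\,|J|=q}\left\{-\frac1q\sum_{l\in J}x_{e(i,l)}+\frac\lambda q\Big(\Gamma_{i,J}-\ln\binom Sq\Big)\right\},$$
and for $t\in[T]$ define
$$f_t(x,z)=\frac14\max\Big\{V(x,z)-\lambda,\ \ \lambda\max_{i\le t}\big(h_i(x)-2i\delta\big)\Big\}.$$
The hard function is $f=f_T$.

Informally, the wall allows about one unit of mass per string, and a good solution has to put this mass on the hidden cell. We show next that each round reveals only one block.

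## 4 Proof of the Lower Bound

The main step is to show that all unrevealed blocks take almost the same value at any fixed point. We then verify indistinguishability and a gap in value, following the plan of [BS18], and bound the slopes.

### 4.1 The concentration of a block

For reals $c_J$ and independent standard Gumbel variables $\Gamma_J$,
$$\Pr\Big[\max_J(c_J+\Gamma_J)\le t\Big]=\exp\Big(-e^{-t}\sum_Je^{c_J}\Big).$$
So the maximum is distributed as $\ln\sum_Je^{c_J}+\Gamma$, where $\Gamma$ is standard Gumbel. Also $\Pr[|\Gamma|>L]\le2e^{-L}$.

Fix $x$, condition on the cells of block $i$, and put $w_l=e^{-x_{e(i,l)}/\lambda}\in(0,1]$. The identity gives
$$h_i(x)\overset{d}{=}\frac\lambda q(\ln Z+\Gamma),\qquad Z=\binom Sq^{-1}\sum_{|J|=q}\ \prod_{l\in J}w_l.\tag{2}$$

**Lemma 6.** *Let $t\in[T]$ and condition on blocks $1,\dots,t-1$. Fix $(x,z)\in\mathcal W$ with $V(x,z)\le\lambda$. Let $\mu_t(x)$ be the average of $e^{-x_e/\lambda}$ over the cells of the strings that these blocks do not use. Then $\mu_t(x)\ge e^{-2}$, and for every $i\ge t$,*
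$$\Pr\big[\,|h_i(x)-\lambda\ln\mu_t(x)|\ge\delta\,\big]\le4e^{-L}.$$

*Proof.* Write $\mu=\mu_t(x)$. At least $S\ge q$ strings are unused, so Lemma 5 and Jensen's inequality give $\mu\ge e^{-2}$.

Under the conditioning, the cells $e(i,1),\dots,e(i,S)$ are independent, and $e(i,l)$ is uniform over the cells of the unused strings of row $l$. All rows have equally many unused strings, so $\bar w=\frac1S\sum_lw_l$ has mean $\mu$. By Hoeffding's inequality and $2e^4<110$,
$$\Pr\Big[|\bar w-\mu|>\frac\mu{2q}\Big]\le2\exp\Big(-\frac{S}{2e^4q^2}\Big)\le2e^{-L}.$$
Assume that $|\bar w-\mu|\le\mu/(2q)$. Then
$$|q\ln\bar w-q\ln\mu|\le1\qquad\text{and}\qquad\sum_lw_l\ge \frac{S}{2e^2}\ge q^2.$$

We claim that $\frac12\bar w^q\le Z\le\bar w^q$. The upper bound is Maclaurin's inequality. For the lower bound, draw $q$ indices independently with probabilities proportional to $w_l$. Each index has probability at most $1/q^2$, so the draws are distinct with probability at least $1/2$. This says that
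$$q!\sum_{|J|=q}\prod_{l\in J}w_l\ge\tfrac12(S\bar w)^q.$$
The claim follows because $q!\binom Sq\le S^q$.

Therefore $|\ln Z-q\ln\mu|\le1+\ln2<L$. The Gumbel variables of block $i$ are independent of all cells and of the earlier blocks. So by (2), except with further probability $2e^{-L}$,
$$|h_i(x)-\lambda\ln\mu|<\frac\lambda q\cdot2L=\delta.\qquad\blacksquare$$

### 4.2 The indistinguishability condition

Fix the coins of the algorithm. In the *simulated run*, the queries of round $t$ are answered according to $f_t$ instead of $f$. We count the output as the only query of round $T$. In this run, the queries of round $t$ are determined by blocks $1,\dots,t-1$, so Lemma 6 applies to them.

Let $\mathcal E$ be the event that both of the following hold.

- **(a)** $h_i(0)\le\delta$ for all $i\in[T]$.
- **(b)** For all $t\le i\le T$, every query $(x,z)$ of round $t$ in the simulated run with $V(x,z)\le\lambda$ satisfies $|h_i(x)-\lambda\ln\mu_t(x)|<\delta$.

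By (2), $h_i(0)$ is distributed as $\lambda\Gamma/q$, so (a) fails with probability at most $Te^{-L}$. There are at most $N+1$ queries, counting the output. Since $N\ge2STM$, we have $T\le N$ and $N\ge6$. A union bound gives
$$\Pr[\mathcal E^c]\le4(N+2)\,T\,e^{-L}\le1/N.$$

**Lemma 7.** *On $\mathcal E$, the run of the algorithm on $f$ coincides with the simulated run.*

*Proof.* Let $(x,z)$ be a query of round $t$ in the simulated run, and let $i>t$. We show that
$$\frac\lambda4\big(h_i(x)-2i\delta\big)<f_t(x,z).\tag{3}$$

Suppose first that $V(x,z)>\lambda$. Then $f_t(x,z)>0$. Since $x\ge0$, property (a) gives $h_i(x)\le h_i(0)\le\delta$, so the left side of (3) is negative.

Suppose next that $V(x,z)\le\lambda$. Applying (b) to blocks $i$ and $t$ gives
$$h_i(x)-2i\delta<\lambda\ln\mu_t(x)-\delta-2t\delta<h_t(x)-2t\delta,$$
which implies (3).

The inequality (3) is strict and all the functions are continuous, so $f=f_t$ on a neighborhood of the query. A local oracle thus gives the same answer for both. Induction on the rounds completes the proof. $\blacksquare$

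### 4.3 The gap condition

**Lemma 8.** *On $\mathcal E$, the output $(\hat x,\hat z)$ of the simulated run satisfies $f(\hat x,\hat z)-\min_{\mathcal W}f\ge\lambda/8$.*

*Proof.* Let $x^\star$ be the indicator vector of the hidden cells, and let $z^\star_{(l,s,j)}=\sum_{j'\le j}x^\star_{(l,s,j')}$. Each string has one hidden cell, so $(x^\star,z^\star)\in\mathcal W$. All its excesses are zero. By (a), $h_i(x^\star)=h_i(0)-1\le\delta-1$ for every $i$. Hence $f(x^\star,z^\star)=-\lambda/4$.

If $V(\hat x,\hat z)>\lambda$, then $f(\hat x,\hat z)>0$. Otherwise, (b) with $t=i=T$ and the bound $\mu_T(\hat x)\ge e^{-2}$ give
$$h_T(\hat x)-2T\delta\ge-2\lambda-3T\delta.$$
By the choice of $M$, we have $2\lambda\le1/4$ and $3T\delta=6TL/(qM)\le1/4$. So in both cases $f(\hat x,\hat z)\ge-\lambda/8$. $\blacksquare$

### 4.4 The slopes

**Lemma 9.** *The function $f$ is $k$-sparse and normalized.*

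*Proof.* Each $x_e$ occurs in one excess. Each $z_e$ occurs in at most two, with opposite signs. So a piece of $f$ that comes from the wall has at most $3q$ nonzero coefficients, each equal to $\pm1/(4q)$. A piece that comes from a block has $q$ nonzero coefficients, each equal to $-\lambda/(4q)$. Since $3q\le k\le5q$, every slope has at most $k$ nonzero entries and squared norm at most $3/(16q)\le1/k$. $\blacksquare$

### 4.5 The lower bound

*Proof of Theorem 2.* By Lemma 9, $f$ belongs to the required class. By Lemmas 7 and 8, for every fixing of the coins, the error is at least $1/(8M)$ with probability at least $1-1/N$ over $f$. By averaging, there is a fixed $f$ for which this holds with probability at least $1-1/N$ over the coins. Finally, $T\le2r$ and $q\ge k/5$ give
$$M\le9+\frac{960\,r\ln N}{k}.\qquad\blacksquare$$

## 5 Functions with Few Pieces

Let $f=\max_{i\le m}\ell_i$ be normalized and $k$-sparse, with slopes $a_i$. Extend it to $\mathbb R^n$ by the same formula. Let $g$ be a standard Gaussian vector and let $F(y)=\mathbb Ef(y+\sigma g)$. Since $f$ is convex and $1$-Lipschitz in $\ell_\infty$,
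$$0\le F-f\le\sigma\,\mathbb E\|g\|_\infty\le\sigma\sqrt{2\ln(2n)}.\tag{4}$$
Sparsity makes $F$ smooth with respect to $\ell_\infty$.

**Lemma 10.** *Let $\beta=2\sqrt{2k\ln m}/\sigma$. For all $y$ and $u$,*
$$F(y+u)\le F(y)+\nabla F(y)^\top u+\frac\beta2\|u\|_\infty^2.$$

*Proof.* For $\gamma>0$, let $f^\gamma=\gamma\ln\sum_ie^{\ell_i/\gamma}$. Its gradient is $\sum_ip_ia_i$ for a probability vector $p$, and its Hessian is
$$\nabla^2f^\gamma=\frac1{2\gamma}\sum_{i,j}p_ip_j(a_i-a_j)(a_i-a_j)^\top.$$
Each $a_i-a_j$ has at most $2k$ nonzero entries. By Cauchy–Schwarz,
$$u^\top\nabla^2f^\gamma\,u\le2k\,\|u\|_\infty^2\operatorname{tr}\nabla^2f^\gamma.$$
Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}\nabla^2f^\gamma(y+\sigma g)=\frac1\sigma\,\mathbb E\,g^\top\nabla f^\gamma(y+\sigma g)\le\frac1\sigma\,\mathbb E\max_i g^\top a_i\le\frac1\sigma\sqrt{\frac{2\ln m}{k}}.$$
So the stated inequality holds for the Gaussian smoothing of $f^\gamma$. As $\gamma\to0$, $f^\gamma$ converges uniformly to $f$, so its smoothing converges to $F$ together with its gradient. $\blacksquare$

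*Proof of Theorem 3.* Set
$$\Lambda=4\sqrt{\ln(2nr)},\qquad \alpha=\Big(\frac{\Lambda\sqrt{k\ln m}}{r}\Big)^{1/2},\qquad\sigma=\frac\alpha\Lambda.$$
The claimed bound equals $9\alpha$, so we may assume that $\alpha\le1/2$. Let $\mathcal W'=[\alpha,1-\alpha]^n$.

*Estimating the gradient.* We have $\nabla F(y)=\mathbb EX$, where $X=(f(y+\sigma g)-f(y))\,g/\sigma$ satisfies $\|X\|_\infty\le\|g\|_\infty^2$. Replace $X$ by zero when $\|g\|_\infty>\Lambda$. For $y\in\mathcal W'$, the truncated vector can be computed from queries in $\mathcal W$. By Cauchy–Schwarz, its bias in $\ell_1$ is at most
$$n\sqrt{3n}\,\sqrt{2ne^{-\Lambda^2/2}}\le\frac1{2r}.$$
Its entries are bounded by $\Lambda^2$. So the average $\hat X$ of $\lceil(2nr\Lambda^2)^2\rceil$ independent copies satisfies $\mathbb E\|\hat X-\nabla F(y)\|_1\le1/r$. Computing it takes one round.

*The iteration.* We run the Frank–Wolfe method on $\mathcal W'$ from any $y_0\in\mathcal W'$. In round $t$, compute $\hat X$ at $y_{t-1}$, let $s_t$ minimize $\hat X^\top s$ over $s\in\mathcal W'$, and set
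$$y_t=y_{t-1}+\tau_t(s_t-y_{t-1}),\qquad\tau_t=\frac2{t+1}.$$
Put $\Delta_t=\mathbb EF(y_t)-\min_{\mathcal W'}F$. The $\ell_\infty$-diameter of $\mathcal W'$ is at most $1$, so Lemma 10 and convexity give
$$\Delta_t\le(1-\tau_t)\Delta_{t-1}+\frac{\tau_t}r+\frac{\beta\tau_t^2}2.$$
Since $\tau_1=1$, induction yields $\Delta_t\le1/r+2\beta/(t+1)$ for all $t\ge1$.

*The error.* Every point of $\mathcal W$ is within $\ell_\infty$-distance $\alpha$ of $\mathcal W'$, and the right side of (4) is at most $\alpha$. Using also $1/r\le\alpha$,
$$\mathbb Ef(y_r)-\min_{\mathcal W}f\le2\alpha+\frac1r+\frac{2\beta}r\le(3+4\sqrt2)\,\alpha\le9\alpha.\qquad\blacksquare$$
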